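\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{{\bf R}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Conditions}

\title{Lipschitz maps obey the chain rule\\ unless they define the integers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the semialgebraic setting, conservative, stratified, and semismooth derivatives coincide. We ask how much tameness each of these equivalences needs, and we find the exact thresholds among all expansions of the real field. Once manifolds are replaced by laminations, the geometric description of conservativity remains valid precisely when the integers are not definable. In every such structure, the Clarke Jacobian of a definable Lipschitz map obeys the chain rule along arbitrary curves, definable or not. The times at which the curve is differentiable but the rule fails form a set of Hausdorff dimension zero. As a byproduct, the convergence guarantee for the stochastic subgradient method extends to all of these structures.
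\end{abstract}

\section{Introduction}
A generalized derivative of a Lipschitz map need not describe how the map varies. The usual remedy in optimization is to assume that all data are definable in an o-minimal structure. This paper compares what is asked of the derivative with what must be assumed of the structure.

\paragraph{Three notions of derivative.}
A generalized directional derivative $D(x,u)$ of a locally Lipschitz map $F$ is \emph{conservative}, in the sense of Bolte and Pauwels \cite{BP}, if
$$D(\gamma(t),\dot\gamma(t))=\{(F\circ\gamma)'(t)\}\qquad\text{for a.e. }t$$
along every absolutely continuous curve $\gamma$. It is \emph{stratified} if it agrees with the directional derivative of $F$ on the tangent spaces of a finite partition into manifolds. It is \emph{semismooth} if $D(y,y-x)$ predicts $F(y)-F(x)$ to first order as $y\to x$. In an o-minimal structure, the Clarke Jacobian has all three properties \cite{DDKL,BDLS,BDL}. Davis and Drusvyatskiy \cite{DD}, following \cite{BP,LT}, proved that the three properties are then equivalent for general $D$. Their argument also shows that conservativity can be tested on definable curves, as Pauwels \cite{Pau} found independently.

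\paragraph{Degrees of tameness.}
There is much room beyond o-minimality. One may add the set $2^{\Z}$ to the real field \cite{vdD85}, and with it functions such as $x\sin(2\pi\log_2|x|)$ \cite{Mil}. One may instead add a suitable Cantor set $E$ \cite{FKMS}. The Clarke subdifferential of the definable function $\dist(\cdot,E)$ is then multivalued at uncountably many points of the line, so even countable stratifications are unavailable. None of these structures defines $\Z$. This is the weakest meaningful requirement, since a structure that defines $\Z$ defines every continuous function.

\bigskip
It is therefore natural to ask in which structures each part of the theorem of \cite{DD} is true. We give a complete answer. It involves \emph{laminations}, which are sets that locally consist of a totally disconnected family of smooth leaves. We call $D$ \emph{laminated} if it agrees with the directional derivative on the tangent spaces of a finite partition into definable laminations.

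\begin{theorem}[Informal]
In any expansion of the real field, each statement on the left holds in all dimensions if and only if every closed nowhere dense definable subset of $\R$ has the property on the right.
\begin{center}
\begin{tabular}{l|l}
conservative $\Leftrightarrow$ semismooth & finite\\
conservative $\Leftrightarrow$ stratified & a finite union of discrete sets\\
conservative $\Leftrightarrow$ laminated & Lebesgue null\\
Clarke Jacobians are conservative & Lebesgue null
\end{tabular}
\end{center}
The last two statements hold exactly when $\Z$ is not definable.
\end{theorem}

The substance lies in the last two lines. They show that a Lipschitz map $F$ whose Clarke Jacobian violates the chain rule along a single $C^1$ curve, even on a null set of positive Hausdorff dimension, already defines the integers in $(\R,+,\cdot,F)$. Outside of o-minimality, chain rules are known for several classes specified by a regularity property, such as essentially smooth compositions \cite{BM}, regular or Whitney stratifiable functions \cite{DDKL}, semismooth functions \cite{BLP}, and piecewise smooth functions \cite{Tra}. Our result assumes no such property, and it applies to every locally Lipschitz map obtained from the given data by first-order operations, partial maximization included.

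We rely on the Baire category and dimension theorems of Fornasiero, Hieronymi, Miller, and Walsberg \cite{Hie,For,FHW,HM}. The existence of laminations is not a new idea either: a lamination theorem for closed definable sets appears in the recent preprint \cite[Section 4]{MC}. To these we add a projection formula along the leaves, and a proof that curves about which the structure knows nothing are almost always tangent to the leaves. Tangency is elementary for manifolds. It is false for general laminations, as the product of a line with a fat Cantor set shows.

\section{Notation and preliminaries}
This section fixes notation and develops the geometric tools that take the place of cell decomposition.

\subsection{Variational analysis}
For $W\subset\R^d\times\R^k$ we write $W_x=\{y:(x,y)\in W\}$. The map $x\mapsto W_x$ is inner semicontinuous at $x$ if $\dist(y,W_{x'})\to0$ as $x'\to x$ for every $y\in W_x$. The symbol $\dist(X,Y)$ stands for the Hausdorff distance between two sets. A set is $r$-separated if its points are at mutual distance at least $r$.

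For a locally Lipschitz map $F\colon\R^n\to\R^m$, we denote by $F'(x,u)$ the one-sided directional derivative, when it exists. The Clarke Jacobian $\partial_CF(x)$ is the convex hull of all limits of Jacobians $\nabla F(x_j)$ with $x_j\to x$. For real-valued functions it is unchanged if the points $x_j$ are required to avoid a given null set \cite[Theorem 2.5.1]{Cla}. A \emph{curve} is any map from a nondegenerate compact interval into $\R^n$.

\subsection{Structures that do not define the integers}
A \emph{structure} assigns to each $n$ a Boolean algebra of subsets of $\R^n$, called definable. These include the semialgebraic sets and are stable under products and coordinate projections. Every set described by a first-order formula in definable sets is definable. A map, or a family of sets, is definable if its graph is. If $\Z$ is definable, then so is every closed set \cite[37.6]{Kec}. \emph{For the rest of this section we assume that $\Z$ is not definable.}

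A set is $D_\Sigma$ if it is a projection of a closed definable set, or equivalently the union of an increasing definable family $(K_r)_{r>0}$ of compact sets. The class $D_\Sigma$ contains the locally closed definable sets. It is stable under finite unions, finite intersections, projections, and preimages by continuous definable maps with closed domain \cite[2.9--2.12]{HM}. Let $\dim X$ be the largest $d$ such that some coordinate projection of $X$ to $\R^d$ has interior, with $\dim\emptyset=-\infty$. The following facts are \cite[Theorems C and D]{FHW} and \cite[Theorem A]{HM}.

\begin{theorem}[Dimension]\label{thm:dim}
Let $X\subset\R^n$ be a nonempty $D_\Sigma$ set.
\begin{enumerate}
\item[(a)] Either $X$ has interior, or it is nowhere dense and Lebesgue null.
\item[(b)] The topological and Assouad dimensions of $X$ both equal $\dim X$. In particular, for every $p>\dim X$ there is a constant $C$ such that each $\rho$-separated subset of $X$ lying in a ball of radius $R\ge\rho$ has at most $C(R/\rho)^p$ points.
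\end{enumerate}
\end{theorem}

By (a), closures and finite unions do not raise the dimension of $D_\Sigma$ sets.

If no infinite closed discrete subset of $\R$ is definable, then the closed definable sets generate an o-minimal structure \cite{MS}, \cite[2.8]{HM}. We call this the \emph{o-minimal case}. Otherwise, taking reciprocals produces a definable set
$$\Lambda=\{\lambda_1>\lambda_2>\cdots\}\qquad\text{with }\lambda_j\to0.$$
In the o-minimal case, Lemmas~\ref{lem:cont}--\ref{lem:sel} and Theorem~\ref{thm:lam} below are standard consequences of definable choice and cell decomposition \cite{vdDM}. Their proofs will therefore assume that $\Lambda$ is available. Lemmas~\ref{lem:baire}--\ref{lem:sel} are variants of results in \cite{For,FHW}, and we prove them in the form we need.

\begin{lemma}[Unions]\label{lem:baire}
The union of a definable family $(Z_\lambda)_{\lambda\in\Lambda^k}$ of nowhere dense subsets of $\R^d$ is nowhere dense.
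\end{lemma}
\begin{proof}
Let $K_r$ be the union of the finitely many sets $[-r,r]^d\cap\cl Z_\lambda$ for which all entries of $\lambda$ are at least $1/r$. Then $\bigcup_rK_r$ is $D_\Sigma$, and it has no interior by Baire's theorem. Apply Theorem~\ref{thm:dim}(a).
\end{proof}

\begin{lemma}[Generic continuity]\label{lem:cont}
If $K\subset\R^d\times\R^k$ is compact and definable, then $x\mapsto K_x$ is inner semicontinuous on a dense open definable subset of $\R^d$.
\end{lemma}
\begin{proof}
Let $Z_\lambda$ be the set of $x$ such that $\limsup_{x'\to x}\dist(y,K_{x'})>\lambda$ for some $y\in K_x$. Cover the projection of $K$ to $\R^k$ by finitely many compact sets $Q$ of diameter at most $\lambda$. Each point of $Z_\lambda$ lies on the boundary of one of the closed sets $\{x:K_x\cap Q\ne\emptyset\}$. Hence $Z_\lambda$ is nowhere dense, and Lemma~\ref{lem:baire} applies.
\end{proof}

\begin{lemma}[Generic smoothness]\label{lem:smooth}
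A continuous definable function $h$ on an open subset of $\R^d$ is $C^2$ on a dense open definable subset of its domain.
\end{lemma}
\begin{proof}
We claim that a definable family $(h_\sigma)_{\sigma\in\Lambda}$ of continuous functions on a ball, with $|h_\sigma|\le C$, is uniformly Lipschitz on a smaller ball. On the concentric ball of half the radius, and for small $\lambda\in\Lambda$, consider the quotients
$$q(x)=\lambda^{-1}\big(h_\sigma(x+\lambda e_i)-h_\sigma(x)\big).$$
Lemma~\ref{lem:baire} gives a smaller ball $B$, say with center $x_0$ and radius $3r$, that misses the boundaries of the open sets $\{|q|>1/\mu\}$ for all $i$ and all $\sigma,\lambda,\mu\in\Lambda$. Let $\lambda\le r$. The average of $q$ over the points $x_0+j\lambda e_i$, $0\le j<\lceil r/\lambda\rceil$, telescopes and has modulus at most $2C/r$. Hence $|q|\le2C/r$ somewhere in $B$. Fix $\mu\in\Lambda$ with $1/\mu\ge2C/r$. By connectedness, $|q|\le1/\mu$ throughout $B$. Letting $\lambda\to0$ bounds the distributional partial derivatives of every $h_\sigma$ by $1/\mu$, which proves the claim.

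Now start from any ball on which $h$ is bounded. By the claim, $h$ is Lipschitz on a smaller ball. Its difference quotients are then bounded, so they are uniformly Lipschitz on a still smaller ball. There $h$ is $C^1$ by the Arzel\`a--Ascoli theorem. Repeating the argument for the partial derivatives shows that the open definable set of points near which $h$ is $C^2$ is dense.
\end{proof}

\begin{lemma}[Selection]\label{lem:sel}
Let $W\subset\R\times\R^d\times\R^k$ be $D_\Sigma$. There is a definable map $(s,x)\mapsto c_s(x)\in W_{s,x}$, defined wherever $W_{s,x}\neq\emptyset$, such that for each $s$ every ball in the domain of $c_s$ contains a ball on which $c_s$ is $C^2$. In particular, a $D_\Sigma$ subset of $\R^d\times\R^k$ whose projection to $\R^d$ has positive measure contains the graph of a definable $C^2$ map on a ball.
\end{lemma}
\begin{proof}
Write $W$ as the union of a definable family $(K^\mu)_{\mu\in\Lambda}$ of compact sets. Let $\mu(s,x)$ be the largest $\mu$ with $K^\mu_{s,x}\ne\emptyset$, and let $c_s(x)$ be the lexicographic minimum of that fiber. Fix $s$ and a ball $B$ in the domain of $c_s$. By Baire's theorem, there is a largest $\mu$ for which the closed set $\{x:K^\mu_{s,x}\ne\emptyset\}$ has interior points in $B$. Only finitely many elements of $\Lambda$ exceed $\mu$, so $\mu(s,\cdot)=\mu$ on a smaller ball.

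By Lemma~\ref{lem:cont}, the first coordinate of $c_s$ is continuous on a smaller closed ball. Over this ball, the points of $K^\mu_s$ that minimize the first coordinate in their fiber form a compact definable set, and we may repeat the argument for the next coordinate. Thus $c_s$ is continuous on a ball, and Lemma~\ref{lem:smooth} applies. The last assertion follows by Theorem~\ref{thm:dim}(a).
\end{proof}

Next comes a version of Whitney's wing lemma \cite{Whi}.

\begin{lemma}[Wings]\label{lem:wing}
Let $W\subset\R\times\R^k$ be $D_\Sigma$, and let $c$ be a definable $C^1$ curve with $c(t)\in\cl W_t$ for all $t$. Then, on some subinterval, $c$ is the limit in $C^1$ of a sequence of definable $C^1$ curves with graphs in $W$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:sel} gives a definable family $c_s(t)\in W_t$, $s>0$, with $\|c_s(t)-c(t)\|\le s$. For each $s$, the set $O_s$ of points near which $c_s$ is $C^2$ is open and dense. Let $Z_s$ consist of the remaining points, together with the boundaries of the open subsets of $O_s$ on which a given coordinate of $\ddot c_s$ is positive. This is a definable family of nowhere dense sets. Some open interval misses $Z_s$ along a sequence $s\to0$, by Lemma~\ref{lem:baire} or, in the o-minimal case, by cell decomposition of the $(t,s)$-plane. On that interval each coordinate of $c_s$ is convex or concave. When such functions converge to a $C^1$ function, their derivatives converge locally uniformly \cite[Theorem 25.7]{Roc}.
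\end{proof}

\subsection{Laminations}
A set $M\subset\R^n$ is a \emph{$d$-dimensional lamination} if each $z\in M$ has, after a permutation of coordinates, a neighborhood in $M$ of the form
$$\bigcup_{\phi\in\cL}\gph\phi .$$
Here $\cL$ is a compact totally disconnected subset of $C^1(B,\R^{n-d})$ whose members have pairwise disjoint graphs, and $B\subset\R^d$ is a closed ball centered at $(z_1,\dots,z_d)$.

By compactness, $(x,\phi)\mapsto(x,\phi(x))$ is a homeomorphism from $B\times\cL$ onto this neighborhood. Thus $M$ is locally closed and has topological dimension $d$, and a continuous path in $M$ stays locally in one graph. The tangent space $T_M(z)$ to the graph through $z$ is therefore the set of velocities at $z$ of $C^1$ curves in $M$. It depends continuously on $z$, and we write $N_M(z)=T_M(z)^\perp$. Embedded $C^1$ manifolds are laminations, and so are relatively open subsets of laminations. A \emph{laminar partition} is a partition of $\R^n$ into finitely many definable laminations.

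The next theorem should be compared with \cite[Theorem 4.7 and Section 4.2]{MC}, where one fiber coordinate is likewise treated first and fiber products are taken afterwards. We give a proof because we need the leaves to be compact in $C^1$. For results related to its second sentence, see \cite{Mil,FH}.

\begin{theorem}[Generic lamination]\label{thm:lam}
Every closed definable set $A\subset\R^n$ of dimension $d\ge0$ has a closed definable subset $A'$ with $\dim A'<d$ such that $A\setminus A'$ is a $d$-dimensional lamination. If all closed nowhere dense definable subsets of $\R$ are finite unions of discrete sets, then $A\setminus A'$ can moreover be partitioned into finitely many definable $d$-dimensional $C^1$ manifolds.
\end{theorem}
\begin{proof}
If $d=n$, let $A'$ be the boundary of $A$. If $d=0$, then $A\subset Y^n$ for a closed nowhere dense definable set $Y\subset\R$, and we take $A'=\emptyset$; the second assertion then follows as in the last paragraph below.

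Let $0<d<n$. After applying a semialgebraic diffeomorphism $\R\to(-1,1)$ to each coordinate and taking the closure, we may assume that $A\subset[-1,1]^n$. For each coordinate projection $\pi\colon\R^n\to\R^d$, we will find a dense open definable subset $U=U_\pi$ of $(-1,1)^d$ with the following property.
\begin{quote}
$(\dagger)$ Over each closed ball $B\subset U$, the set $A$ is the disjoint union of the graphs of a compact totally disconnected, possibly empty, subset of $C^1(B,\R^{n-d})$.
\end{quote}
Then $A'=A\setminus\bigcup_\pi\pi^{-1}(U_\pi)$ is as required, since all of its coordinate projections to $\R^d$ are nowhere dense. Below, ``shrinking $U$'' means removing the closure of a nowhere dense definable set.

\smallskip\noindent\emph{Step 1: Gaps.}
Fix a coordinate $z_i$ omitted by $\pi$. Let $K$ be the image of $A$ under $z\mapsto(\pi z,z_i)$, together with the faces $[-1,1]^d\times\{\pm1\}$. It is compact and has no interior. The set of $x$ for which $K_x$ contains an interval of length $\lambda$ is covered by finitely many closed sets $\{x:I\subset K_x\}$, with $I$ a nondegenerate interval, and none of these has interior. By Lemmas~\ref{lem:baire} and~\ref{lem:cont}, we may therefore choose $U$ so that the fibers $K_x$, $x\in U$, are nowhere dense and vary continuously.

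A \emph{gap} of $K_x$ is a bounded component of its complement. If $y$ lies in a gap of $K_x$, then it lies in a gap of $K_{x'}$ for all nearby $x'$, and the endpoints
\begin{equation}\label{eq:gap}
a(x')=\max\big(K_{x'}\cap(-\infty,y)\big),\qquad b(x')=\min\big(K_{x'}\cap(y,\infty)\big)
\end{equation}
are continuous in $x'$. Hence the set
$$\Gamma_\lambda=\{(x,a,b):x\in U,\ (a,b)\text{ is a gap of }K_x,\ b-a>\lambda\}$$
projects to $U$ by a local homeomorphism, with local sections \eqref{eq:gap}. The number of points in a fiber is lower semicontinuous and at most $2/\lambda$. It is thus locally constant on a dense open subset of $U$, over which $\Gamma_\lambda$ is closed. So the projection of $\cl\Gamma_\lambda\setminus\Gamma_\lambda$ is nowhere dense. After shrinking $U$ by Lemma~\ref{lem:baire}, every projection $\Gamma_\lambda\to U$, $\lambda\in\Lambda$, is proper and hence a finite covering. Consequently, over a ball in $U$, every gap extends to a continuously varying gap $(a(x),b(x))$. We call $a$ and $b$ \emph{endpoint functions}.

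\smallskip\noindent\emph{Step 2: Uniform bounds.}
By Lemma~\ref{lem:smooth}, the points near which some local section of $\Gamma_\lambda$ is not $C^2$ form a nowhere dense set. Formula \eqref{eq:gap} shows that these sets form a definable family, so after shrinking $U$ all endpoint functions are $C^2$. In the same way, with indices $(\lambda,\mu)\in\Lambda^2$, we remove the boundary points of the sets $\{|\partial^\beta h|>1/\mu\}$, where $h$ is a coordinate of a local section of $\Gamma_\lambda$ and $|\beta|\in\{1,2\}$.

Let $B\subset U$ be a closed ball of radius $r$, and choose $\mu,\mu'\in\Lambda$ with $\mu\le r$ and $\mu'\le\mu r$. Let $h$ be an endpoint function on $B$. Since $|h|\le1$, the mean value theorem gives $|\partial_jh|\le1/r$ somewhere in $B$. By connectedness, $|\partial_jh|\le1/\mu$ throughout $B$. The same reasoning bounds the second partial derivatives by $1/\mu'$. Thus the closure $\cL_i$ of the endpoint functions in $C^1(B)$ is compact.

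The graphs of the members of $\cL_i$ lie in $K$. They cover $K$ over $B$, because the endpoints of gaps are dense in each $K_x$. If $\phi,\psi\in\cL_i$ satisfy $\phi(x)<\psi(x)$ at some point, then a gap of $K_x$ lies between these values. The graph of the corresponding midpoint function $m=(a+b)/2$ misses $K$. So $m$ splits $\cL_i$ into two open sets, and $\phi<m<\psi$ on all of $B$. Hence the graphs are disjoint and $\cL_i$ is totally disconnected.

\smallskip\noindent\emph{Step 3: All coordinates.}
Intersect the sets $U$ obtained for the $n-d$ omitted coordinates, and shrink so that $x\mapsto A_x$ is inner semicontinuous on $U$. Over a closed ball $B\subset U$, the set $A$ lies in the union of the disjoint graphs of $\cL=\prod_i\cL_i$. For a clopen set $P\subset\cL$, the set
$$\{x\in B:\phi(x)\in A_x\text{ for some }\phi\in P\}$$
is closed by compactness and open by inner semicontinuity. It is therefore empty or equal to $B$. Letting $P$ shrink to a point shows that any graph that meets $A$ is contained in $A$. This proves $(\dagger)$.

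\smallskip\noindent\emph{Step 4: The second assertion.}
By $(\dagger)$, the homeomorphism type of $A_x$ is constant on each component of $U$. Let $C_\lambda=\{x:\dist(x,\R^d\setminus U)\ge\lambda\}$. Let $E_\lambda$ consist of those $x\in C_\lambda$ that are lexicographically least among the points of $C_\lambda$ at distance less than $\lambda$ from $x$. The set $E_\lambda$ is $\lambda$-separated, hence finite. If a component $V$ of $U$ meets $C_\lambda$, then the lexicographic minimum of the compact set $V\cap C_\lambda$ lies in $E_\lambda$. So $\bigcup_\lambda E_\lambda$ meets every component. For each $\lambda$, the coordinates of the points of $\bigcup_{x\in E_\lambda}A_x$ form a nowhere dense subset of $\R$. By Lemma~\ref{lem:baire}, these subsets all lie in one closed nowhere dense definable set $Y$, which we may take to serve for every $\pi$. Thus every family in $(\dagger)$ embeds in $Y^{n-d}$.

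By hypothesis, $Y^{n-d}$ is a union of $N$ discrete sets for some $N$, and so its $N$th Cantor--Bendixson derivative is empty. Put $M_0=A\setminus A'$. Obtain $M_{j+1}$ from $M_j$ by deleting the points near which some coordinate projection to $\R^d$ is injective on $M_j$. This operation is definable, and locally it deletes exactly the graphs that are isolated in their family. Hence $M_N=\emptyset$, and the sets $M_j\setminus M_{j+1}$ are the desired manifolds.
\end{proof}

\section{Main results}
From now on, $F\colon\R^n\to\R^m$ is locally Lipschitz and $D\colon\R^n\times\R^n\rightrightarrows\R^m$ is a set-valued map. We do not require $F$ to be directionally differentiable, and we require it to be definable only where this is stated.

\begin{assumption}\label{ass}
The map $D$ has the following properties.
\begin{enumerate}
\item {\bf (Full domain)} All values of $D$ are nonempty.
\item {\bf (Homogeneity)} $D(x,0)=\{0\}$ and $D(x,tu)=tD(x,u)$ for $t>0$.
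\item {\bf (Lipschitz continuity)} For each bounded set $Q$ there is $L$ such that
$$\dist(D(x,u),D(x,u'))\le L\|u-u'\|\qquad\text{for all }x\in Q\text{ and all }u,u'.$$
\item {\bf (Definability)} The graph of $D$ is $D_\Sigma$.
\end{enumerate}
\end{assumption}

The first three properties are those of \cite{DD}. The fourth holds for every definable map in an o-minimal structure. In any structure it holds for definable maps with closed graph, and thus for the definable conservative fields of \cite{BP}. We will compare several ways in which $D$ may reflect the behavior of $F$. Three of them concern the chain rule
\begin{equation}\label{eq:chain}
D(\gamma(t),\dot\gamma(t))=\{(F\circ\gamma)'(t)\}.
\end{equation}
An equality that involves a derivative includes the assertion that the derivative exists.

\begin{condition}
Consider the following properties of the pair $(F,D)$.
\begin{enumerate}
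\item\label{c:def} {\bf (Definably conservative)} Along every definable $C^1$ curve, \eqref{eq:chain} holds for a.e.\ $t$.
\item\label{c:cons} {\bf (Conservative)} Along every absolutely continuous curve, \eqref{eq:chain} holds for a.e.\ $t$.
\item\label{c:zero} {\bf (Conservative up to dimension zero)} Along every curve, the set of $t$ at which $\dot\gamma(t)$ exists but \eqref{eq:chain} fails has Hausdorff dimension zero.
\item\label{c:lam} {\bf (Laminated derivative)} There is a laminar partition $\cA$ such that
$$D(x,u)=\{F'(x,u)\}\qquad\text{whenever }x\in M\in\cA\text{ and }u\in T_M(x).$$
\item\label{c:sub} {\bf (Laminated subdifferential)} There is a laminar partition $\cA$ such that
$$D(x,u)\subset\prod_{i=1}^m\big\langle\partial_CF_i(x)+N_M(x),u\big\rangle\qquad\text{whenever }x\in M\in\cA\text{ and }u\in\R^n.$$
\item\label{c:strat} {\bf (Stratified derivative)} Condition~\ref{c:lam} holds for a finite partition into definable embedded $C^1$ manifolds.
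\item\label{c:semi} {\bf (Semismooth)} At every point $x$,
$$\sup_{v\in D(y,y-x)}\|F(y)-F(x)-v\|=o(\|y-x\|)\qquad\text{as }y\to x.$$
\end{enumerate}
\end{condition}

\paragraph{Conservativity.}
Condition~\ref{c:def} is the easiest to verify, since it can be checked inside the structure. Algorithms need condition~\ref{c:cons}, because subgradient trajectories are rarely definable. Condition~\ref{c:zero} is a quantitative strengthening. In it, ``dimension zero'' cannot be replaced by ``countable'': take the Clarke subdifferential of the distance to the Cantor set of \cite{FKMS}, and $\gamma(t)=t$.

\paragraph{Laminations, stratifications, and semismoothness.}
Conditions~\ref{c:lam} and~\ref{c:sub} relax the two stratified conditions of \cite{DD}, the second of which comes from \cite{LT}. Conditions~\ref{c:strat} and~\ref{c:semi} are as in \cite{DD}, where they are shown to be equivalent to condition~\ref{c:cons} whenever $F$ and $D$ are definable in an o-minimal structure.

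\subsection{Equivalence of \ref{c:def}--\ref{c:sub}}
\emph{Throughout this subsection, $\Z$ is not definable.} We first show that arbitrary curves are almost always tangent to a definable lamination. The reason is that each transversal crossing brings with it a whole leaf, and the Assouad dimension leaves room for very few leaves.

\begin{lemma}\label{lem:count}
Let $M$ be a definable lamination, and let $\gamma$ be a curve that is differentiable at $t_0$, with $z=\gamma(t_0)\in M$ and $\dot\gamma(t_0)\notin T_M(z)$. For every $s>0$ there are integers $N,l\ge2$ such that, for all $r<1/l$, each $r$-separated subset of $\gamma^{-1}(M)\cap[t_0-Nr,t_0+Nr]$ has at most $N^s$ points.
\end{lemma}
\begin{proof}
Let $d$ be the dimension of the leaves. The set $M$ is $D_\Sigma$ and has topological dimension $d$, so $\dim M=d$ by Theorem~\ref{thm:dim}(b). Represent $M$ near $z$ by a family $\cL$. For $t\in\gamma^{-1}(M)$ near $t_0$, write $\gamma(t)=(x_t,\phi_t(x_t))$ with $\phi_t\in\cL$. Then $\phi_t\to\phi_{t_0}$ in $C^1$ as $t\to t_0$. Since $\dot\gamma(t_0)\notin T_M(z)$, the linear map
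$$H(\tau,\xi)=\tau\dot\gamma(t_0)+\big(\xi,\nabla\phi_{t_0}(x_{t_0})\xi\big),\qquad(\tau,\xi)\in\R\times\R^d,$$
is injective. Choose $c\in(0,1)$ with $c\|w\|\le\|Hw\|\le\|w\|/c$ for all $w$.

Fix $N$, and let $\Theta$ be an $r$-separated set as in the statement. For $t\in\Theta$ and $k\in\{1,\dots,N\}^d$, slide $\gamma(t)$ along its leaf to the point
$$z_{t,k}=\big(x_t+rk,\phi_t(x_t+rk)\big)\in M.$$
As $r\to0$ with $N$ fixed, we have
$$z_{t,k}=z+H(t-t_0,rk)+o(r),$$
uniformly in $\Theta$, $t$, and $k$. For small $r$, these $|\Theta|N^d$ points are therefore distinct and $cr/2$-separated, and they lie within distance $(d+2)Nr/c$ of $z$. Theorem~\ref{thm:dim}(b) gives $|\Theta|N^d\le C'N^{d+s/2}$, with $C'$ independent of $N$. It remains to choose $N$ so that $C'\le N^{s/2}$.
\end{proof}

\begin{theorem}[Tangency]\label{thm:tan}
Let $M$ be a definable lamination. Then the map $z\mapsto T_M(z)$ is definable, and for every curve $\gamma$ the set
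$$\Sigma=\{t:\gamma(t)\in M,\ \dot\gamma(t)\text{ exists, and }\dot\gamma(t)\notin T_M(\gamma(t))\}$$
has Hausdorff dimension zero.
\end{theorem}
\begin{proof}
Definability follows from the formula
$$T_M(z)=\{u:\dist(z+tu,M)=o(|t|)\text{ as }t\to0\}.$$
The inclusion $\subset$ is clear. Conversely, any $u$ on the right is the velocity at $z$ of a curve in $M$, possibly discontinuous elsewhere. An interval of radius $Nr$ contains $2N+1$ points that are $r$-separated, so Lemma~\ref{lem:count} with $s=1$ forces $u\in T_M(z)$.

Now fix $s>0$, and let $\Sigma_{N,l}$ be the set of $t_0\in\Sigma$ at which the conclusion of Lemma~\ref{lem:count} holds with the integers $N$ and $l$. Consider an interval of radius $Nr$ centered in $\Sigma_{N,l}$, where $r<1/l$. Choosing a maximal $r$-separated subset, we can cover its intersection with $\Sigma_{N,l}$ by at most $N^s$ intervals of radius $r$ centered in $\Sigma_{N,l}$. Start from a finite cover by intervals of radius $1/l$ centered in $\Sigma_{N,l}$, and iterate. After $j$ steps, $\Sigma_{N,l}$ is covered by $O(N^{sj})$ intervals of radius $N^{-j}/l$. Hence its Hausdorff dimension is at most $s$. The same bound holds for the countable union $\Sigma=\bigcup_{N,l}\Sigma_{N,l}$, and $s$ was arbitrary.
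\end{proof}

The next theorem produces the partitions. It allows $D$ to be given only on a dense set, so that it will also apply to the classical Jacobian. In the o-minimal setting, closely related results on limits of gradients appear in \cite{BDLS,Sch}.

\begin{theorem}[Single-valuedness along leaves]\label{thm:key}
Let $\Omega\subset\R^n$ be dense. Suppose that $D$ is defined and satisfies Assumption~\ref{ass} on $\Omega\times\R^n$, and that \eqref{eq:chain} holds a.e.\ along every definable $C^1$ curve in $\Omega$. Let $\bar D$ be the map with graph $\cl(\gph D)$. Then there is a laminar partition $\cA$ such that $\bar D(x,u)$ is a singleton whenever $x\in M\in\cA$ and $u\in T_M(x)$.
\end{theorem}
\begin{proof}
Assumption~\ref{ass} makes $D$ bounded on bounded sets. It also shows that $\bar D(x,u)$ consists of the limits of points $v_j\in D(x_j,u)$ with $x_j\to x$ in $\Omega$. Consequently $\bar D$ satisfies Assumption~\ref{ass} on all of $\R^n\times\R^n$.

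\smallskip\noindent\emph{Step 1: Along a definable $C^1$ curve $\alpha$, the set $\bar D(\alpha(t),\dot\alpha(t))$ cannot have more than one point for all $t$.}
Consider a definable $C^1$ selection $v(t)\in\bar D(\alpha(t),\dot\alpha(t))$ on some interval. Apply Lemma~\ref{lem:wing} to the curve $(\alpha,v)$ and the $D_\Sigma$ set
$$W=\{(t,y,w):y\in\Omega,\ w\in D(y,\dot\alpha(t))\}.$$
On a subinterval, we obtain definable curves $(y_j,w_j)\to(\alpha,v)$ in $C^1$, with $y_j(t)\in\Omega$ and $w_j(t)\in D(y_j(t),\dot\alpha(t))$. The chain rule along $y_j$ and Lipschitz continuity give
$$\|(F\circ y_j)'(t)-w_j(t)\|\le L\|\dot y_j(t)-\dot\alpha(t)\|\qquad\text{for a.e. }t.$$
Integrating and passing to the limit, we find that $(F\circ\alpha)'=v$ on this subinterval.

If the claim were false, Lemma~\ref{lem:sel} would give two such selections $v$ and $\tilde v$ that differ at every point of an interval. Applying the preceding argument to $v$, and then to $\tilde v$ on the resulting subinterval, yields the contradiction $v=(F\circ\alpha)'=\tilde v$.

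\smallskip\noindent\emph{Step 2: Descent on dimension.}
Let $A$ be a closed definable set of dimension $d\ge0$, and let $M=A\setminus A'$ be the lamination given by Theorem~\ref{thm:lam}. By Theorem~\ref{thm:tan} and continuity of $T_M$, the set
$$S=\{(x,u,v,w):x\in M,\ u\in T_M(x),\ v,w\in\bar D(x,u),\ v\ne w\}$$
is definable and locally closed. Its projection $X\subset M$ is thus $D_\Sigma$. We claim that $\dim X<d$.

If $d=0$, then $X$ is empty because $\bar D(x,0)=\{0\}$. Suppose that $d\ge1$ and that a coordinate projection $\pi(X)\subset\R^d$ has interior. Lemma~\ref{lem:sel} gives a definable $C^2$ map $\xi\mapsto(x(\xi),u(\xi),v(\xi),w(\xi))\in S$ on a ball around some $\xi_0$, with $\pi x(\xi)=\xi$. The range of $\nabla x(\xi_0)$ has dimension $d$ and lies in $T_M(x(\xi_0))$, so the two spaces coincide. Choose $h$ with $\nabla x(\xi_0)h=u(\xi_0)$, and set $\xi_t=\xi_0+th$ and $\alpha(t)=x(\xi_t)$. For all small $t$,
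$$\diam\bar D(\alpha(t),\dot\alpha(t))\ge\|v(\xi_t)-w(\xi_t)\|-2L\|\dot\alpha(t)-u(\xi_t)\|>0.$$
This contradicts Step 1 and proves the claim.

The closed definable set $A^*=A'\cup\cl X$ therefore has dimension less than $d$. The set $A\setminus A^*$ is relatively open in $M$, and $\bar D$ is single-valued on its tangent spaces. Starting from $A=\R^n$ and replacing $A$ by $A^*$, we exhaust $\R^n$ in at most $n+1$ steps.
\end{proof}

A first consequence is the projection formula of \cite{BDLS}, now without o-minimality.

\begin{corollary}[Projection formula]\label{cor:proj}
If $F$ is definable, then there is a laminar partition $\cA$ such that
$$\langle\partial_CF_i(x),u\rangle=\{F_i'(x,u)\}\qquad\text{for all }i,\text{ whenever }x\in M\in\cA\text{ and }u\in T_M(x).$$
\end{corollary}
\begin{proof}
The set $\Omega$ of points near which $F$ is $C^1$ is open, definable, and dense by Lemma~\ref{lem:smooth}. Its complement is null by Theorem~\ref{thm:dim}(a). Apply Theorem~\ref{thm:key} to $D(x,u)=\{\nabla F(x)u\}$ on $\Omega$. For $x\in M$ and $u\in T_M(x)$, we learn that $\nabla F(y)u$ has a limit $v$ as $y\to x$ in $\Omega$. Hence $\langle\partial_CF_i(x),u\rangle=\{v_i\}$. The mean value theorem \cite[Theorem 2.3.7]{Cla} and outer semicontinuity of $\partial_CF_i$ then give $F_i'(x,u)=v_i$.
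\end{proof}

We can now assemble the main theorem.

\begin{theorem}[Equivalence]\label{thm:equiv}
Suppose that $\Z$ is not definable and that Assumption~\ref{ass} holds. Then conditions \ref{c:def}--\ref{c:lam} are equivalent. If $F$ is definable, then they are also equivalent to condition~\ref{c:sub}, and they all hold for the map $D(x,u)=\partial_CF(x)u$.
\end{theorem}
\begin{proof}
The implications $\ref{c:zero}\Rightarrow\ref{c:cons}\Rightarrow\ref{c:def}$ are immediate.

\smallskip\noindent\emph{Implications $\ref{c:def}\Rightarrow\ref{c:lam}$ and $\ref{c:def}\Rightarrow\ref{c:sub}$:}
Take the partition given by Theorem~\ref{thm:key} with $\Omega=\R^n$. Let $x\in M$ and $u\in T_M(x)$, and write $\bar D(x,u)=\{v\}$, so that $D(x,u)=\{v\}$. Since $\bar D$ is locally bounded with closed graph, the sets $D(y,u)$ shrink to $v$ as $y\to x$. Integrating \eqref{eq:chain} along line segments gives
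$$\lim_{y\to x,\ t\searrow0}\frac{F(y+tu)-F(y)}{t}=v.$$
Thus $F'(x,u)=v$, which is condition~\ref{c:lam}. The same limit shows that $\langle\partial_CF_i(x),u\rangle=\{v_i\}$, so the inclusion in condition~\ref{c:sub} holds for tangent vectors $u$. For all other $u$, its right side is $\R^m$.

\smallskip\noindent\emph{Implication $\ref{c:lam}\Rightarrow\ref{c:zero}$:}
Let $\gamma$ be a curve. Discard the finitely many sets of dimension zero that Theorem~\ref{thm:tan} associates with the members of $\cA$. At any remaining time $t$ of differentiability, the vector $u=\dot\gamma(t)$ is tangent to the lamination containing $x=\gamma(t)$. As $F$ is locally Lipschitz, $F\circ\gamma$ has right derivative $F'(x,u)$ and left derivative $-F'(x,-u)$ at $t$. A function of one variable has only countably many points at which both one-sided derivatives exist and differ. Outside of these, \eqref{eq:chain} holds.

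\smallskip
This proves the first assertion. Now let $F$ be definable. The maps $(x,u)\mapsto\partial_CF(x)u$ and $(x,u)\mapsto\prod_i\langle\partial_CF_i(x),u\rangle$ have closed definable graphs and satisfy Assumption~\ref{ass}. By Corollary~\ref{cor:proj} they satisfy condition~\ref{c:lam}, and hence all of \ref{c:def}--\ref{c:sub}.

\smallskip\noindent\emph{Implication $\ref{c:sub}\Rightarrow\ref{c:cons}$:}
Let $\gamma$ be absolutely continuous. By Theorem~\ref{thm:tan}, for a.e.\ $t$ the vector $\dot\gamma(t)$ is orthogonal to the normal space appearing in condition~\ref{c:sub}. By the previous paragraph,
$$\emptyset\ne D(\gamma(t),\dot\gamma(t))\subset\prod_i\langle\partial_CF_i(\gamma(t)),\dot\gamma(t)\rangle=\{(F\circ\gamma)'(t)\}$$
for a.e.\ $t$, as required.
\end{proof}

The $D_\Sigma$ requirement cannot be weakened to definability. The real field with a predicate for the real algebraic numbers does not define $\Z$ \cite{vdD98}. In it, let $F=0$ on $\R$, and let $D(x,u)$ be $\{u\}$ for algebraic $x$ and $\{0\}$ otherwise. This map is conservative. It is not laminated, since every laminar partition of $\R$ has a nonempty open member.

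\subsection{The three thresholds}
We now let the structure be arbitrary. Call $(F,D)$ a \emph{definable pair} if $F$ is definable and locally Lipschitz and $D$ satisfies Assumption~\ref{ass}. Let $\cN$ be the collection of closed nowhere dense definable subsets of $\R$.

\begin{theorem}[Thresholds]\label{thm:thresh}
In every structure, the following statements hold.
\begin{enumerate}
\item[(a)] These four properties are equivalent: $\Z$ is not definable; every set in $\cN$ is null; every definable locally Lipschitz map has a conservative Clarke Jacobian; conditions \ref{c:cons} and \ref{c:lam} are equivalent for all definable pairs.
\item[(b)] Conditions \ref{c:cons} and \ref{c:strat} are equivalent for all definable pairs if and only if every set in $\cN$ is a finite union of discrete sets.
\item[(c)] Conditions \ref{c:cons} and \ref{c:semi} are equivalent for all definable pairs if and only if every set in $\cN$ is finite.
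\end{enumerate}
\end{theorem}
\begin{proof}
For $E\in\cN$, consider the definable pair on $\R$ given by $F=0$ and
$$D_E(x,u)=\begin{cases}[-|u|,|u|]&\text{if }x\in E,\\ \{0\}&\text{otherwise.}\end{cases}$$
This pair is always laminated, by the partition $\{E,\R\setminus E\}$. It is conservative exactly when $E$ is null, because an absolutely continuous function has zero derivative a.e.\ on the preimage of a null set. If it is stratified, then $E$ misses the one-dimensional manifolds of the partition and so is a finite union of discrete sets. If it is semismooth, then $E$ has no accumulation point.

\smallskip\noindent\emph{Part (a):}
If $\Z$ is not definable, the other three properties follow from Theorems~\ref{thm:dim}(a) and~\ref{thm:equiv}. If $\Z$ is definable, then so is a Cantor set $E$ of positive measure. The map $D_E$ is laminated but not conservative. The Clarke subdifferential of $\dist(\cdot,E)$ equals $[-1,1]$ on $E$, so it is not conservative either.

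\smallskip\noindent\emph{Necessity in (b) and (c):}
If $\Z$ is definable, then $D_E$ for the middle-thirds Cantor set $E$ violates both equivalences. So either equivalence implies that $\Z$ is not definable, and hence that $D_E$ is conservative for every $E\in\cN$. Necessity in (b) follows. In (c), we conclude that no set in $\cN$ has an accumulation point. Applying this to both $E$ and $\{0\}\cup\{1/x:x\in E,\ x\neq0\}$ shows that every $E\in\cN$ is finite.

\smallskip\noindent\emph{Sufficiency in (b) and (c):}
In (b), all sets in $\cN$ are null, so Theorem~\ref{thm:equiv} applies and gives $\ref{c:strat}\Rightarrow\ref{c:cons}$. For the converse, recall that each lamination built in Theorem~\ref{thm:key} is a relatively open definable subset of one provided by Theorem~\ref{thm:lam}. It therefore splits into finitely many definable manifolds with the same tangent spaces. In (c), we are in the o-minimal case. Every definable pair then belongs to the o-minimal structure generated by the closed definable sets, and \cite[Theorem 3.5 and Section 2.2]{DD} applies.
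\end{proof}

One part of the theorem of \cite{DD} has no threshold at all: under Assumption~\ref{ass}, conditions \ref{c:def} and \ref{c:cons} are equivalent in every structure. Indeed, if $\Z$ is definable, then so is every $C^1$ curve. An absolutely continuous curve agrees with a $C^1$ curve outside a set of arbitrarily small measure, and the derivatives in \eqref{eq:chain} agree a.e.\ where the two curves do.

\subsection{Consequences for optimization}
We close with two results that were known for o-minimal structures. The first extends the main guarantee of \cite{DDKL}.

\begin{corollary}[Stochastic subgradient method]
Let $f\colon\R^n\to\R$ be locally Lipschitz, and suppose that $(\R,+,\cdot,f)$ does not define $\Z$. Consider the iterates
$$x_{k+1}=x_k-\eta_k(g_k+\xi_k),\qquad g_k\in\partial_Cf(x_k),$$
where $\eta_k\ge0$, $\sum\eta_k=\infty$, and $\sum\eta_k^2<\infty$. Suppose that, conditionally on the past, $\xi_k$ has mean zero and second moment at most $p(x_k)$, where $p$ is bounded on bounded sets. If the iterates are almost surely bounded, then almost surely $f(x_k)$ converges and every limit point $x$ of $(x_k)$ satisfies $0\in\partial_Cf(x)$.
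\end{corollary}
\begin{proof}
By \cite[Theorem 4.2 and Lemma 5.2]{DDKL}, the conclusion holds whenever $\partial_Cf$ is conservative and the critical values of $f$ have no interior. Theorem~\ref{thm:equiv} gives conservativity. If the critical values had interior, Lemma~\ref{lem:sel} applied to the closed set $\{(f(x),x):0\in\partial_Cf(x)\}$ would give a $C^1$ curve of critical points with $f(\gamma(t))=t$. The chain rule along this curve would read $0=1$.
\end{proof}

The second concerns value functions. Pauwels proved it in o-minimal structures, and showed that it can fail if one assumes only that $\partial_Cg$ is conservative \cite[Theorems 3 and 5]{Pau}. As in that paper, we test on definable curves.

\begin{corollary}[Parametric optimality]
Let $g\colon\R^n\times\R^k\to\R$ be locally Lipschitz, and suppose that $(\R,+,\cdot,g)$ does not define $\Z$. Suppose that the set $P(x)$ of maximizers of $g(x,\cdot)$ is nonempty and locally bounded in $x$. Put
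$$f(x)=\max_yg(x,y),\qquad G(x)=\{v:(v,0)\in\partial_Cg(x,y)\text{ for some }y\in P(x)\}.$$
Then $D(x,u)=\langle\conv G(x),u\rangle$ is conservative for $f$.
\end{corollary}
\begin{proof}
The function $f$ is definable and locally Lipschitz. The map $G$ is locally bounded with closed definable graph, and its values are nonempty because $\partial_Cf\subset\conv G$ \cite[Section 1.2]{Pau}. Hence Assumption~\ref{ass} holds, and it suffices to verify condition~\ref{c:def}. Let $\alpha$ be a definable $C^1$ curve. By Lemma~\ref{lem:smooth} and Theorem~\ref{thm:dim}(a), $f\circ\alpha$ is $C^1$ on an open definable set $O$ of full measure. If \eqref{eq:chain} failed on a set of positive measure, then Lemma~\ref{lem:sel} would give $C^1$ curves $y$ and $v$ on a subinterval of $O$ with
$$y(t)\in P(\alpha(t)),\qquad(v(t),0)\in\partial_Cg(\alpha(t),y(t)),\qquad\langle v(t),\dot\alpha(t)\rangle\ne(f\circ\alpha)'(t).$$
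Since $f(\alpha(t))=g(\alpha(t),y(t))$, this contradicts the conservativity of $\partial_Cg$.
\end{proof}

\end{document}
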